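# Conditional Gauss Variational Problems on the Line and the Orders of Phase Transitions

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

Let $K$ be the union of disjoint compact intervals $K_1,\dots,K_m$ of positive length on the real line, and let $P$ be an open set in a Euclidean space. Suppose that a kernel

$$G(x,x')=\log\frac1{|x-x'|}+B(x,x')$$

and real functions $f,g_1,\dots,g_n$ on $K$ are given, all depending on a parameter $p\in P$. Two conditions are assumed throughout:

(H. 1) $B$ is symmetric and real-analytic near $P\times K\times K$, and $f,g_1,\dots,g_n$ are real-analytic near $P\times K$.

(H. 2) For $k\le m$, $g_k$ is the characteristic function of $K_k$.

Write $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$, $G\mu=\int G(\cdot,x')\,d\mu(x')$ and $(\mu,\nu)=\langle G\mu,\nu\rangle$. The mutual energy for $B=0$ is denoted by $(\mu,\nu)_0$, and $\|\sigma\|^2=(\sigma,\sigma)_0$ for signed measures of total mass zero. Let $E_K$ be the set of non-negative measures on $K$ of finite energy, and put $A\mu=(\langle g_1,\mu\rangle,\dots,\langle g_n,\mu\rangle)$. The conditional Gauss variational problem has the value

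$$V(p,z)=\inf\{I(\mu);\ \mu\in E_K,\ A\mu=z\},\qquad I(\mu)=(\mu,\mu)-2\langle f,\mu\rangle .$$

We study $V$ on the set $Z$ of pairs $(p,z)$ for which $z=(c_1,\dots,c_n)$ is interior to $A(E_K)$. Most of our results require an energy principle, which is automatic when $B=0$:

(E) There is $c>0$, locally uniform in $p$, such that $(\sigma,\sigma)\ge c\|\sigma\|^2$ for all $\sigma\in E_K-E_K$ with $A\sigma=0$.

A point at which $V$ is not analytic is called a *phase transition*. If a function $F(t)$ is not analytic at $0$, the *order* of the transition is the supremum of the $r$ such that $F(t)-\Pi(t)=O(|t|^r)$ for some polynomial $\Pi$. We consider two problems:

(i) the structure of the set of phase transitions,

(ii) the orders which can occur.

M. Ohtsuka [15] and M. Yamasaki [16] investigated the dependence of $V$ on $z$ for general kernels. In [16, §10], first directional derivatives are obtained under an independence condition and a regularity condition. For $B=0$ and $m=1$, $V$ is, up to normalization, the planar free energy of a one-matrix model as a function of $p$, and the rate function of linear eigenvalue statistics as a function of $z$.

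In that case the support of the optimal measure consists of finitely many intervals [6]. A. B. J. Kuijlaars and K. T-R McLaughlin [12] proved analytic dependence at regular points, and showed that the singular values are isolated when the total mass is the only parameter. The merging of two intervals and the birth of a new one were analyzed in [2] and [9]. A. Martínez-Finkelshtein, R. Orive and E. A. Rakhmanov [14] studied the transitions in a polynomial field with the mass as parameter. P. Bleher [1, §21] records the expectation that a degenerate end point produces an algebraic singularity, and F. D. Cunden, P. Facchi and P. Vivo [5, §8] ask for a characterization of the orders. In the neighbouring problem of truncated linear statistics, transitions of infinite order have been found [10]. To our knowledge, no earlier result covers arbitrary analytic families, in which many end points may collide at different scales.

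Our main result is that, **under (E), $V$ is locally log-analytic on $Z$**: it is given piecewise by finitely many compositions of subanalytic functions and the logarithm. So are the multipliers and the end points of the support (Theorem 2). This answers both problems under (E) (Theorem 4). The phase diagram is locally finite, and no transition has infinite order. Along an analytic arc every order is a rational number $\ge2$, and the singular term is a rational power times rational powers of iterated logarithms. Conversely, every rational number $\ge2$ occurs (Example 1). For polynomial fields of a given even degree on the whole line, the conclusions hold globally in the coefficients (Theorem 5).

Without (E), $V$ is still locally definable in an o-minimal structure, so that directional derivatives exist everywhere on $Z$ (Theorem 1). It need not be log-analytic (Example 2).

The equations for the end points contain logarithms, and solving such equations generally produces exponentials. The principal task is to exclude them. We show that an exponential would give an infinitesimal deformation of the optimal measure whose energy is too small to be compatible with (E).

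Known results on log-analytic functions are recalled in §2. In §3 we derive a criterion for log-analyticity, using the chain of extensions from the quantifier elimination of L. van den Dries, A. Macintyre and D. Marker [7]. The problem is reduced to finitely many unknowns in §4, and the main theorem is proved in §5. Second derivatives are treated in §6, phase transitions in §7 and examples in §8.

## §2. Log-analytic functions

*Subanalytic* will mean globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. *Definable* will mean definable in $\mathbb R_{\rm an,\exp}$. Put $\log x=0$ for $x\le0$. A function on a definable set is *log-analytic* if the set has a finite definable partition such that, on each piece, the function is a composition of subanalytic functions and $\log$ (see [11; 13]).

PROPOSITION 1 ([7], [8]). *The structure $\mathbb R_{\rm an,\exp}$ is o-minimal and has analytic cell decomposition and definable choice. Every definable function is given piecewise by finitely many compositions of subanalytic functions, $\log$ and $\exp$.*

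PROPOSITION 2 ([4]). *Let $\varphi(b,x)$ belong to the algebra generated by subanalytic functions and their logarithms, and let it be integrable in $x$ for every $b$. Then $\int\varphi(b,x)\,dx$ belongs to the corresponding algebra in $b$.*

PROPOSITION 3 ([13]; see also [11, §2]). (a) *If $F$ is subanalytic on $\mathbb R^k\times\mathbb R$, there is a finite subanalytic partition on each piece of which $F(b,s)=d(b)|s-\vartheta(b)|^rU(b,s)$. Here $r$ is rational, $d,\vartheta,U$ are subanalytic, and $U$ lies between two positive constants.*

(b) *As $t\to+0$, a log-analytic function of $t$ either vanishes identically or is asymptotic to*

$$c\,t^{r_0}(\log_1\tfrac1t)^{r_1}\cdots(\log_k\tfrac1t)^{r_k},\qquad c\ne0,\ r_j\in\mathbb Q,\tag{1}$$

*where $\log_j$ is the $j$ times iterated logarithm.*

PROPOSITION 4 ([11, Theorem C]). *If $F(b,x)$ is log-analytic on $\mathbb R^k\times\mathbb R^{k'}$, there is an integer $k_0$ such that $F(b,\cdot)$ is analytic at every point near which it is of class $C^{k_0}$.*

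## §3. A criterion for log-analyticity

Let ${}^*\mathbb R$ be an ultrapower of $\mathbb R$. Functions, derivatives and integrals are extended to it index by index. We write $\alpha\lesssim\beta$ if $|\alpha|\le M|\beta|$ for some real $M$, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. We write $\alpha\ll\beta$, or $\alpha=o(\beta)$, if $|\alpha|\le\varepsilon|\beta|$ for all real $\varepsilon>0$. An element $\alpha\lesssim1$ is *finite* and has a standard part ${\rm st}\,\alpha\in\mathbb R$. The notation $\alpha\approx\beta$ means $\alpha-\beta\ll1$.

A set $L$ with $\mathbb R\subset L\subset{}^*\mathbb R$ is called *log-closed* if it is closed under all subanalytic functions and under $\log$. Let $L$ be log-closed, let $b\in L$, and assume that $y=e^b\notin L$. Denote by $L\langle y\rangle$ the set of elements $\alpha=F(\beta,y)$, where $F$ is subanalytic and $\beta$ is a tuple in $L$. For such an element put

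$$\alpha(s)=F(\beta,s),\qquad \dot\alpha=y\,\frac{d\alpha}{ds}(y).$$

LEMMA 1. (a) *A subanalytic condition on $s$ with parameters in $L$ which holds at $s=y$ holds for all positive $s\asymp y$. In particular $\dot\alpha$ is well defined, and the dot obeys the chain rule for subanalytic $C^1$ functions.*

(b) *If $\dot\alpha=0$, then $\alpha\in L$.*

(c) *If $\alpha$ is finite, then $\dot\alpha\approx0$.*

(d) *If $\alpha\ne0$, there is a unique rational number $\lambda(\alpha)$ such that $\alpha\asymp d\,y^{\lambda(\alpha)}$ for some $d\in L$. Moreover $\log|\alpha|\in L\langle y\rangle$ and*

$$\dot\alpha/\alpha\approx\lambda(\alpha),\qquad(\log|\alpha|)^{\boldsymbol\cdot}=\dot\alpha/\alpha-\lambda(\alpha).\tag{2}$$

PROOF. No positive $d\in L$ satisfies $d\asymp y$. Otherwise $b-\log d$ would be finite and $y=d\exp(b-\log d)$ would lie in $L$, because $\exp$ is subanalytic on bounded intervals. A condition as in (a) defines a finite union of points and intervals whose finite end points are in $L$. This gives (a).

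If $\dot\alpha=0$, then $\alpha(s)$ is constant on such an interval about $y$. The interval contains points of $L$, whence (b).

If $\alpha$ is finite, then $\alpha(2y)\approx\alpha(y)$ by (a). If $\pm\dot\alpha>\varepsilon$ for a real $\varepsilon>0$, then (a) gives $\pm s\,d\alpha/ds>\varepsilon$ on $[y,2y]$, a contradiction. This proves (c).

For $\vartheta\in L$ we have $|y-\vartheta|\asymp\max(y,|\vartheta|)$. Hence Proposition 3(a) gives $\alpha=d\,y^\lambda\alpha_0$ with $d\in L$, $\lambda\in\mathbb Q$ and $\alpha_0\asymp1$. The first paragraph shows that $\lambda$ is unique. We have $\dot\alpha/\alpha=\lambda+\dot\alpha_0/\alpha_0$ and $\log|\alpha|=\log|d|+\lambda b+\log|\alpha_0|$. The last term is a subanalytic function of $\alpha_0$, so (d) follows from (c). ∎

Thus $L\langle y\rangle$ is again log-closed, and (2) measures the failure of the chain rule for $\log$.

LEMMA 2. *Let $\varphi$ be a definable map on a set $X$. Suppose that, for all ${}^*\mathbb R$, $L$ and $y$ as above and all $x\in{}^*X$ with coordinates in $L$, the coordinates of $\varphi(x)$ lie in $L$ whenever they lie in $L\langle y\rangle$. Then $\varphi$ is log-analytic.*

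PROOF. Let $x\in{}^*X$, and let $L_0$ be the smallest log-closed set containing its coordinates. By Proposition 1 and Lemma 1, the coordinates of $\varphi(x)$ lie in the last member of a finite chain $L_0\subset L_1\subset\cdots$ of log-closed sets, where $L_{i+1}=L_i\langle e^{b_i}\rangle$ and $b_i\in L_i$. Descending the chain, we find that they lie in $L_0$. So $\varphi(x)=\psi(x)$ for some composition $\psi$ of subanalytic functions and $\log$.

If no finite number of the definable sets $\{\varphi=\psi\}$ covered $X$, their complements would belong to an ultrafilter on $X$. In the resulting ultrapower, the identity map of $X$ would be a point contradicting what was just proved. ∎

## §4. Finite-dimensional families of optimal measures

Condition (E) is not assumed in this section.

LEMMA 3. *The set $Z$ is open and $V$ is locally Lipschitz on $Z$. For $(p,z)\in Z$ an optimal measure exists. To each optimal $\mu$ there corresponds $w\in\mathbb R^n$ such that $u=G\mu-f-w\cdot g$ satisfies*

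$$u\ge0\ \text{ nearly everywhere on }K,\qquad u\le0\ \text{ on the support of }\mu.\tag{3}$$

*These multipliers $w$ are bounded on compact subsets of $Z$.*

PROOF. The total mass is prescribed and $E_K$ is convex. Hence $\mu$ and $w$ exist by [16, Corollary 2 of Lemma 7 and Theorem 12].

Let $(p_0,z_0)\in Z$. Measures with bounded densities are vaguely dense in $E_K$. So finitely many of them have a convex hull $\mathcal N$ such that $A(\mathcal N)$ contains a ball of fixed radius about $z$, for all $(p,z)$ near $(p_0,z_0)$. Thus $Z$ is open, and $V$ and the energies of optimal measures are locally bounded. For $\nu\in\mathcal N$, (3) gives

$$w\cdot(A\nu-z)\le\langle G\mu-f,\nu-\mu\rangle\le{\rm const},$$

which bounds $w$. Finally, if $(p',z')$ is at distance $d$ from $(p,z)$, then some $(1-t)\mu+t\nu$ with $\nu\in\mathcal N$ and $t={\rm const}\cdot d$ is admissible for $(p',z')$. Hence $V(p',z')\le V(p,z)+{\rm const}\cdot d$. ∎

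A *box* is a product of compact intervals of positive length. Fix a box $T\subset Z$. Let $\Omega_t$ be the open $t\eta$-neighbourhood of $K$ in the complex plane and $\Gamma_t$ its boundary. Take $\eta>0$ so small that $\Omega_5$ has $m$ components and the data extend to bounded holomorphic functions of $p$ and of the variables in $\Omega_5$. For an optimal pair $(\mu,w)$ put

$$C(\zeta)=\int\frac{d\mu(x)}{\zeta-x},\qquad Q=\int B(\cdot,x)\,d\mu(x)-f-w\cdot g,\qquad Y=C-Q'.\tag{4}$$

Let $\omega$ be the monic polynomial with simple zeros at the end points of $K$. The next lemma is a uniform version of a known fact (cf. [6; 14]).

LEMMA 4. *The function $q=\omega Y^2$ is holomorphic in $\Omega_5$, and $\mu$ has the density $\pi^{-1}\sqrt{(q/\omega)^-}$ on $K$. The support $S$ of $\mu$ consists of disjoint intervals $S_j=[a_{2j-1},a_{2j}]$, $j=1,\dots,l$, called cuts, and $u\ge0$ on $K$, $u=0$ on $S$. If $R=\prod_i(\zeta-a_i)$ and $\sqrt R\sim\zeta^l$ at infinity, then $H=Y\sqrt R$ is holomorphic in $\Omega_5$, and $H(a_i)=0$ unless $a_i$ is an end point of $K$. The number $l$, and $q,H$ on compact subsets of $\Omega_5$, are bounded uniformly for $(p,z)\in T$.*

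PROOF. By (3), $\mu$ minimizes $(\nu,\nu)_0+2\langle Q,\nu\rangle$ among the measures in $E_K$ of the same total mass. Transport $\mu$ by $x+\varepsilon h(x)$, where $h$ is smooth and vanishes at the end points of $K$. Differentiation in $\varepsilon$ gives

$$\iint\frac{h(x)-h(x')}{x-x'}\,d\mu\,d\mu=2\int hQ'\,d\mu .$$

Taking $h(x)=\omega(x)/(\zeta-x)$, we see that $\omega(C^2-2Q'C)$ is holomorphic in $\Omega_5$. Hence so is $q$. The maximum principle bounds $q$, and the Stieltjes inversion formula gives the density. In particular $u$ is continuous, so (3) holds everywhere.

The integral of $Y/2\pi i$ around $K_k$ is $c_k$, which is bounded below on $T$. So no limit of the functions $q$ vanishes identically on a component of $\Omega_5$. By Hurwitz's theorem the number of zeros of $q$ on $K$ is bounded, and so is $l$.

The function $q/\omega$ changes sign exactly at the points $a_i$. Hence $H^2=qR/\omega$ has no poles, and it vanishes at $a_i$ if $\omega(a_i)\ne0$. Both $Y$ and $\sqrt R$ change sign across $S$, so $H$ is holomorphic. The maximum principle bounds $H$. ∎

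Let $\mathcal X$ be the real Banach space of functions continuous on $\overline{\Omega}_3$, holomorphic in $\Omega_3$ and real on the real axis. Any $H\in\mathcal X$ and any system of cuts in $K$ define a signed measure on the cuts by

$$d\mu=-\frac1\pi\,{\rm Im}\Big(\frac H{\sqrt R}\Big)_+dx,\qquad\text{so that}\qquad\langle\varphi,\mu\rangle=\frac1{2\pi i}\oint_{\Gamma_1}\frac{\varphi H}{\sqrt R}\,d\zeta\tag{5}$$

for $\varphi$ holomorphic on $\overline\Omega_1$. For the $H$ of Lemma 4 this is the optimal measure.

LEMMA 5. *There are finitely many charts of the following kind. A chart consists of an integer $l$, a box of points $(p,\theta)$, where $\theta=(a,w,\xi)$ and $a=(a_1,\dots,a_{2l})$, and an analytic map $(p,\theta)\mapsto H_{p,\theta}\in\mathcal X$ defined near the box, which is affine and injective in $\xi$. For $(p,z)\in T$, the data $(p,a,w,H)$ of every optimal pair are given by an interior point of one of these boxes.*

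PROOF. For $\zeta\in\overline\Omega_3$, Cauchy's formula gives

$$H(\zeta)=\Pi(\zeta)-\frac1{2\pi i}\oint_{\Gamma_4}\frac{Q'(\tau)\sqrt{R(\tau)}}{\tau-\zeta}\,d\tau ,$$

where $\Pi$ is the polynomial part of $C\sqrt R$ and has degree less than $l$. Expressing $Q$ through (4) and (5), we obtain

$$(1+\Lambda_{p,a})H=\Pi+h_{p,a,w}.$$

Here $\Lambda_{p,a}$ is a compact operator on $\mathcal X$. Both $\Lambda$ and $h$ are analytic in their parameters near the compact set on which $a_{2j-1}$ and $a_{2j}$ lie in the same interval of $K$ for each $j$, even where end points coincide.

Given $(p_0,a_0)$, choose $\Lambda_0$ of finite rank such that $1+\Lambda_{p_0,a_0}+\Lambda_0$ is invertible. For nearby $(p,a)$ we get

$$H=(1+\Lambda_{p,a}+\Lambda_0)^{-1}(h_{p,a,w}+\xi),\qquad \xi=\Pi+\Lambda_0H .$$

The vector $\xi$ lies in a fixed finite-dimensional space. By Lemmas 3 and 4, $w$ and $\xi$ are bounded. Compactness in $(p,a)$ yields finitely many charts. ∎

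In a chart, define $\mu_\theta$ by (5) and put $Y_\theta=H_{p,\theta}/\sqrt R$. Define $C_\theta,Q_\theta,u_\theta$ from $\mu_\theta$ and $w$ as before. We call $(p,z,\theta)$ *critical* if

- the $a_i$ are the end points of disjoint cuts in $K$, and each is an end point of $K$ or a zero of $H_{p,\theta}$;
- $\mu_\theta\ge0$ and $A\mu_\theta=z$;
- $Y_\theta=C_\theta-Q_\theta'$.

It suffices to require the last identity on $\Gamma_2$, where both sides are analytic in $(p,\theta)$ by (5). Hence *the critical triples form a subanalytic set*. For a critical triple, $u_\theta'=-{\rm Re}\,Y_\theta=0$ inside the cuts, so $u_\theta$ is constant on each cut.

THEOREM 1. *Under* (H. 1) *and* (H. 2), *$V$ is definable on every box $T\subset Z$. On $T$ it is analytic outside a finite union of analytic submanifolds of positive codimension. It has finite one-sided derivatives in all directions at every point of $Z$.*

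PROOF. The density of $\mu_\theta$ is subanalytic in $(p,\theta,x)$. By Proposition 2, $u_\theta(x)$ and $I(\mu_\theta)$ are log-analytic. By Lemma 5, $V(p,z)$ is the minimum of $I(\mu_\theta)$ over the critical triples $(p,z,\theta)$ in finitely many charts. Hence $V$ is definable, and the second assertion follows from Proposition 1. A difference quotient of $V$ is definable and, by Lemma 3, bounded. It therefore has a one-sided limit. ∎

## §5. The case where the energy principle holds

We now assume (E). If $\mu$ is admissible and satisfies (3), then for admissible $\nu$

$$I(\nu)-I(\mu)=(\nu-\mu,\nu-\mu)+2\langle u,\nu\rangle .$$

So (3) characterizes the optimal measure, which is unique. The $g_k$ are linearly independent on $K$, because $A(E_K)$ has interior points. By analyticity they are linearly independent on any set containing an interval in each $K_k$. Hence $w$ is unique as well.

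The aim of this section is

THEOREM 2. *Assume* (H. 1), (H. 2) *and* (E), *and let $T\subset Z$ be a box. Then $V$ and $w$ are log-analytic on $T$. The box has a finite definable partition such that, on each piece, the number of cuts is constant and their end points are log-analytic.*

The condition that $\theta$ represent the optimal pair is definable, by Proposition 2 and (3). By definable choice we can partition $T$ so that, on each piece, the optimal pair is represented in one chart by a definable map $(p,z)\mapsto\theta$. We are going to apply Lemma 2 to this map.

Let therefore $L$ and $y$ be as in §3. Let $(p,z)\in{}^*T$ have coordinates in $L$, and suppose that $\theta$ has coordinates in $L\langle y\rangle$. By Lemma 1(a), $(p,z,\theta(s))$ is critical for all positive $s\asymp y$. Those $a_i$ which are end points of $K$ stay fixed, and the others remain zeros of $H$. Write $\mu_s,Y_s,u_s$ for the resulting families, and omit the index at $s=y$. We stress that $\mu_s$ need not be optimal for $s\ne y$, because the condition $u=0$ on $S$ is not subanalytic.

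Near a moving end point, the density of $\mu_s$ is a smooth multiple of $(\pm(x-a_i(s)))_+^{1/2}$. So it is continuously differentiable in $s$ with values in $L^{3/2}(K)$. Let $\sigma=y\,\partial_s\mu_s$ at $s=y$, and define $\dot C$ and $\dot Y$ in the same way, at fixed $\zeta$. Then $\sigma$ is carried by $S$, has finite energy and satisfies $A\sigma=0$. The corresponding derivative of $u_s$ is $G\sigma-\dot w\cdot g$. It equals a constant $\kappa_j$ on $S_j$, and therefore

$$(\sigma,\sigma)=\sum_j\kappa_j\,\sigma(S_j).\tag{6}$$

A nonempty union $J$ of cuts is called a *cluster* if

$$\delta_J:={\rm diam}\,J\ \ll\ \rho_J:=\min\{1,{\rm dist}(J,S\setminus J)\}.$$

LEMMA 6. *We have $\kappa_j=\sum_{J\supset S_j}\lambda(\rho_J/\delta_J)\,\mu(J)$, the sum being taken over clusters.*

PROOF. Let $x$ be the midpoint of $S_j$. Extend $u$ to $\Omega_3$ as the sum of the logarithmic potential of $\mu$ and ${\rm Re}\,Q$. Then

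$$u(x)=u(x+2i\eta)+{\rm Re}\int_x^{x+2i\eta}Y\,d\zeta .\tag{7}$$

The first term on the right is analytic in $(p,\theta,x)$ by (5).

Arrange $\eta$ and the distances $|x-a_i|$ in increasing order. Whenever two consecutive numbers satisfy $d\ll d'$, put $\alpha=2d$ and $\beta=d'/2$, and consider the annulus $\alpha\le|\zeta-x|\le\beta$. These annuli divide the vertical path in (7) into finitely many pieces.

Consider a piece outside the annuli, and let $\ell$ be the distance from $x$ to its upper end. Put $\zeta=x+i\ell\tau$. Write each factor $(\zeta-a_i)^{-1/2}$ of $Y$ as

$$\ell^{-1/2}\Big(i\tau+\frac{x-a_i}\ell\Big)^{-1/2}\quad\text{or}\quad(x-a_i)^{-1/2}\Big(1+\frac{i\tau\ell}{x-a_i}\Big)^{-1/2},$$

according as $x-a_i\lesssim\ell$ or $x-a_i\gg\ell$. The expressions in parentheses are finite and not infinitesimal on the piece. So the integral is a product of powers of $\ell$ and of the $x-a_i$, multiplied by an analytic function of finite subanalytic quantities. It is thus subanalytic in $(p,\theta)$.

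Next consider an annulus enclosing $k$ end points. On its upper half,

$$Y=\gamma\,(\zeta-x)^{-k/2}\,\Phi\Big(\frac\alpha{\zeta-x},\frac{\zeta-x}\beta\Big),$$

where $\gamma$ is the product of the $(x-a_i)^{-1/2}$ over the outer end points. The function $\Phi$ is holomorphic near the closed unit bidisc. It depends analytically on the finite quantities $p,\theta,x,\beta$, on $(a_i-x)/\alpha$ for inner $a_i$, and on $\beta/(a_i-x)$ for outer $a_i$. Integrating its double power series term by term from $x+i\alpha$ to $x+i\beta$, we obtain

$$\gamma\beta^{1-k/2}\Phi_1(\alpha/\beta)+\gamma\alpha^{1-k/2}\Phi_2(\alpha/\beta)+c\log(\beta/\alpha).$$

Here $c=\gamma\beta^{1-k/2}\Phi_3(\alpha/\beta)$ is the coefficient of $(\zeta-x)^{-1}$. The $\Phi_i$ are analytic in $\alpha/\beta$ and in the same finite quantities.

There are three cases. If $k$ is odd, then $c=0$. If both real segments of the annulus lie in $S$, then $Y$ is purely imaginary on them, and ${\rm Re}\,c=0$. Otherwise the annulus does not meet $S$. It then encloses a cluster $J\supset S_j$, and we have $c=\mu(J)$, $\alpha\asymp\delta_J$ and $\beta\asymp\rho_J$. Every cluster containing $S_j$ arises from exactly one annulus.

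By Lemma 1(a) the same computation applies for $s$ near $y$. With $t_J=\beta/\alpha$, it gives

$$u_s(x(s))=F(s)+\sum_{J\supset S_j}\mu_s(J(s))\log t_J(s),\tag{8}$$

where $F(s)$, $\mu_s(J(s))$ and $t_J(s)$ are subanalytic in $s$ and parameters from $L$. Differentiation of (8) in $s$ yields

$$\kappa_j=\dot F+\sum\big[\sigma(J)\log t_J+\mu(J)\,\dot t_J/t_J\big].$$

On the other hand, at $s=y$ the left side of (8) vanishes, so $0=F+\sum\mu(J)\log t_J$ in $L\langle y\rangle$. Applying the dot to this relation and using (2), we get

$$0=\dot F+\sum\big[\sigma(J)\log t_J+\mu(J)\big(\dot t_J/t_J-\lambda(t_J)\big)\big].$$

Subtraction proves the lemma. ∎

Put $N=\|\sigma\|$. Since $\sigma$ has total mass zero, $2\pi N^2=\int_{\mathbb C}|\dot C|^2$ is the Dirichlet integral of its logarithmic potential. Hence

$$|\langle\varphi,\sigma\rangle|\le(2\pi)^{-1/2}\|\sigma\|\,\|\nabla\varphi\|_{L^2(\mathbb C)}\tag{9}$$

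for Lipschitz functions $\varphi$ with compact support.

LEMMA 7. *We have $\sigma(J)=o(N)$ for every cluster $J$. Moreover $\dot w\lesssim N$, and $\dot Y(\zeta)\lesssim N/{\rm Im}\,\zeta$ in the upper half of $\Omega_2$.*

PROOF. Use in (9) a logarithmic cut-off between the radii $\delta_J$ and $\rho_J$, centred at a point of $J$. This gives $|\sigma(J)|\le N(\log(\rho_J/\delta_J))^{-1/2}$.

The density of $\mu$ is at most ${\rm const}\cdot|\omega|^{-1/2}$, and $c_k$ is not infinitesimal for $k\le m$. So each $K_k$ contains a cut whose length is not infinitesimal. Such a cut lies in no cluster, and by Lemma 6 we have $\dot w\cdot g=G\sigma$ on it. Choose smooth real functions $\varphi_1,\dots,\varphi_n$, supported in real intervals inside these cuts, such that $\det(\int g_k\varphi_j\,dx)\ne0$ at the parameter ${\rm st}\,p$. This is a form of Ohtsuka's independence condition. By (9),

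$$\int\varphi_j\,\dot w\cdot g\,dx=\langle G\varphi_j,\sigma\rangle\lesssim N,$$

and hence $\dot w\lesssim N$.

It follows from this and (9) that $\dot Q\lesssim N$ on $\Omega_4$. The mean value property gives $\dot C(\zeta)\lesssim N/{\rm Im}\,\zeta$. Since $\dot Y=\dot C-\dot Q'$, the last assertion follows. ∎

We need a local factorization of $Y$. Let $x_0\in K$ be real. The function $H_{{\rm st}\,p,\,{\rm st}\,\theta}$ does not vanish identically near $x_0$, by (5) and because ${\rm st}\,c_k>0$ for $k\le m$. The Weierstrass preparation theorem therefore gives, near $x_0$ in the upper half-plane,

$$Y=U(p,\theta,\zeta)\,(\zeta-e)^{-\epsilon/2}\prod_i(\zeta-\zeta_i)^{n_i}.\tag{10}$$

Here $U$ is analytic and nonzero at $({\rm st}\,p,{\rm st}\,\theta,x_0)$, $e$ is an end point of $K$, and $\epsilon$ is $0$ or $1$. The $\zeta_i\approx x_0$ are the distinct zeros of $H$, and their real and imaginary parts lie in $L\langle y\rangle$. They include every end point of $S$ infinitely close to $x_0$ which is not an end point of $K$. The exponents $n_i$ are *positive*, since $1/2$ is subtracted only from the multiplicity of a zero. By Lemma 1, (10) persists along the family with the same exponents, and

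$$\frac{\dot Y}Y=\frac{\dot U}U-\sum_i\frac{n_i\dot\zeta_i}{\zeta-\zeta_i},\qquad\frac{\dot U}U\approx0 .\tag{11}$$

LEMMA 8. *Let $a,a'$ be end points of $S$ with $0<r=|a-a'|\ll1$. If $\mu([a-r,a+r])\gg N$, then $\lambda(r)=0$.*

PROOF. Use (10) at $x_0={\rm st}\,a$, and put $\tau_i=(\zeta_i-a)/r$. Let $\zeta=a+r\tau$, where $\tau$ is an ordinary complex number in the upper half-plane which is not infinitely close to any $\tau_i$. For $|x-a|\le r$ we have $|x-\zeta_i|\lesssim|\zeta-\zeta_i|$. Also

$$\int_{a-r}^{a+r}|x-e|^{-1/2}dx\lesssim r\,|\zeta-e|^{-1/2}.$$

The density of $\mu$ on $S$ is $|Y_+|/\pi$, so (10) gives $\mu([a-r,a+r])\lesssim r|Y(\zeta)|$. By Lemma 7 and the hypothesis, $\dot Y(\zeta)/Y(\zeta)\approx0$. By (11), the rational function

$$\psi(\tau)=\sum_i\frac{n_i\dot\zeta_i/r}{\tau-\tau_i}$$

is therefore infinitesimal at infinitely many ordinary points.

Write $\psi$ as a polynomial divided by $\prod_i(\tau-\tau_i)/\max(1,|\tau_i|)$. This denominator is $\asymp1$ at every finite point not infinitely close to a $\tau_i$. The numerator has finite degree, so by interpolation its coefficients are infinitesimal. Thus $\psi\approx0$ on a small circle of real radius about $0$, and the residue theorem gives

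$$\sum_{\tau_i\approx0}n_i\dot\zeta_i=o(r).$$

For the indices in this sum, (2) applied to real and imaginary parts gives $\dot\zeta_i-\dot a\lesssim|\zeta_i-a|=o(r)$. If $a$ is one of the $\zeta_i$, the positivity of the $n_i$ now implies $\dot a=o(r)$. Otherwise $a$ is an end point of $K$, and $\dot a=0$. A small circle about $(a'-a)/r$ shows in the same way that $\dot a'=o(r)$. Hence $\dot r/r\approx0$, and $\lambda(r)=0$ by (2). ∎

PROOF OF THEOREM 2. By (6) and Lemma 6,

$$(\sigma,\sigma)=\sum_J\lambda(\rho_J/\delta_J)\,\mu(J)\,\sigma(J).\tag{12}$$

Let $J$ be a cluster with $\mu(J)\gg N$. Lemma 8, applied to the extreme points of $J$, gives $\lambda(\delta_J)=0$. If $\rho_J\ll1$, we apply it also to an extreme point of $J$ and the end point at distance $\rho_J$ from it, and obtain $\lambda(\rho_J)=0$. If $\rho_J\asymp1$, this equality is trivial. So $J$ contributes nothing to (12).

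For every other cluster $\mu(J)\lesssim N$, and its term is $o(N^2)$ by Lemma 7. Condition (E) now gives $cN^2\le(\sigma,\sigma)=o(N^2)$. Consequently $N=0$.

By Lemma 7, $\dot w=0$ and $\dot Y=0$. The residues in (11) then vanish, so $\dot a_i=0$ for all $i$. Hence $\dot H=0$, and $\dot\xi=0$ because the chart is affine and injective in $\xi$. By Lemma 1(b), the coordinates of $\theta$ lie in $L$. Lemma 2 shows that $\theta$ is log-analytic on each piece of $T$. So is $V=I(\mu_\theta)$, by Proposition 2. ∎

## §6. Second derivatives of $V$

When only the mass varies, the following result is essentially contained in the differentiation formulas of [3] and [14]. We need it for general parameters.

THEOREM 3. *Under* (H. 1), (H. 2) *and* (E), *$V$ is of class $C^2$ on $Z$.*

PROOF. Let $(p_i,z_i)\to(p,z)$ in a box $T$. By Lemmas 3 and 4, along a subsequence $w_i$ converges, $q_i$ converges locally uniformly, and the densities converge in $L^{3/2}$. The limit is admissible and satisfies (3), so it is the optimal pair. Thus $\mu$, $w$ and $q$ depend continuously on $(p,z)$. Let $\Sigma$ be the finite set of zeros of $\omega q$ in $K$. Outside any given neighbourhood of $\Sigma$, the support $S^{(i)}$ of $\mu_i$ agrees with $S$ for large $i$.

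By Proposition 1, there is a closed nowhere dense definable set $D\subset T$ off which $\theta$ is analytic, while the chart and the set of end points shared with $K$ are locally constant. Let $\partial$ denote a directional derivative in $(p,z)$. Let $\mathcal H(S)$ be the space of distributions in $H^{-1/2}(\mathbb R)$ supported in $S$. Off $D$, the measure $\sigma=\partial\mu$ exists as in §5. Differentiating the relations $u=0$ on $S$ and $A\mu=z$, we get

$$\begin{aligned}(\sigma,\tau)-\partial w\cdot A\tau&=\langle\partial f+w\cdot\partial g-(\partial B)\mu,\ \tau\rangle\qquad(\tau\in\mathcal H(S)),\\ A\sigma&=\partial z-\langle\partial g,\mu\rangle,\end{aligned}\tag{13}$$

and hence

$$\partial V=2w\cdot\partial z+\langle(\partial B)\mu-2\partial f-2w\cdot\partial g,\ \mu\rangle .\tag{14}$$

By (E) and the independence of the $g_k$ on $S$, the system (13) has a unique solution $(\sigma,\partial w)\in\mathcal H(S)\times\mathbb R^n$ at *every* point of $T$. These solutions are locally bounded, since test functions supported in the interior of $S\setminus\Sigma$ serve also for nearby points.

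They are also weakly continuous. Indeed, a weak limit of the solutions at $(p_i,z_i)$ is supported in $S\cup\Sigma$. It is then supported in $S$, because no nonzero element of $H^{-1/2}$ is supported at a point. It satisfies (13) for smooth $\tau$ supported in the interior of $S\setminus\Sigma$, and these are dense in $\mathcal H(S)$.

By (14), the first and second derivatives of $V$ off $D$ thus extend continuously to $T$. Almost every line in a given direction meets $D$ in a finite set. Integrating along such lines and passing to the limit, we see that the extensions are the derivatives of $V$ throughout the interior of $T$. ∎

## §7. Orders of phase transitions

THEOREM 4. *Assume* (H. 1), (H. 2) *and* (E), *and let $T^\circ$ be the interior of a box $T\subset Z$.*

(a) *There is an integer $k_0$ such that $V$ is analytic at each point of $T^\circ$ near which it is of class $C^{k_0}$. The phase transitions in $T^\circ$ form a finite union of analytic submanifolds of positive codimension, whose complement has finitely many components.*

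(b) *Let $F(t)$ be the restriction of $V$ to an analytic arc in $Z$. The points where $F$ is not analytic are isolated, and at each of them the order is a rational number $\ge2$. If $0$ is such a point and $\Pi$ is any polynomial, then as $t\to+0$ each of the functions $F(\pm t)-\Pi(\pm t)$ vanishes identically or is asymptotic to an expression* (1).

(c) *Only finitely many orders occur along straight lines at points of $T^\circ$.*

PROOF. Theorem 2 and Proposition 4 give $k_0$. The set of transitions is therefore definable, and (a) follows from Proposition 1.

In (b), $F$ is locally log-analytic. So its singular points are isolated, and the last assertion is Proposition 3(b). Let $k_1$ be the integer given by Proposition 4 for $F$ near $0$. Suppose that $F-\Pi=O(|t|^r)$ with $r>k_1$. Definable functions have one-sided limits, so l'Hôpital's rule shows that $F$ is of class $C^{k_1}$ near $0$. Then $F$ is analytic at $0$. Hence the order $r$ of a transition is at most $k_1$.

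The coefficients of degree less than $r'$ of a polynomial approximating $F$ to within $O(|t|^{r'})$ are unique. So one polynomial $\Pi$ serves for all $r'<r$. For this $\Pi$, $r$ is the smaller of the exponents $r_0$ in (1) on the two sides, where an identically vanishing side is ignored. Thus $r$ is rational, and $r\ge2$ by Theorem 3.

For (c), apply Proposition 4 with the base point and the direction as parameters. This makes $k_1$ uniform, so the order is a definable function of the point and the direction. Its range is a definable subset of $\mathbb Q$, and is therefore finite. ∎

For a real polynomial $W$ of even degree $d\ge2$ with positive leading coefficient, let $\mathcal F(W)$ be the minimum of $(\mu,\mu)_0+2\langle W,\mu\rangle$ over probability measures on the whole line.

THEOREM 5. *For each even $d\ge2$, $\mathcal F$ is log-analytic and of class $C^2$ on the entire set of these polynomials of degree $d$. The conclusions of Theorem 4 hold with this set in place of $T^\circ$. In particular, the number of phases and the set of orders along lines are finite for each $d$.*

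PROOF. We can choose $b>0$ and $M\ge1$, semialgebraic in $W$, such that $W(bx)=MW_1(x)$ and $W_1$ is monic with coefficients in $[-1,1]$. Then

$$\mathcal F(W)=M^2V(W_1,1/M)-\log b,$$

where $V(W_1,z)$ is the minimum for the field $W_1$ and the total mass $z$. It suffices to show that $V$ is log-analytic for such $W_1$ and $0<z\le1$.

The optimal measure has compact support. Integrating $u\ge0$ over $[0,1]$ bounds $w$ from above. At the point $x$ of the support with largest modulus, $u(x)\le0$ gives $W_1(x)\le w+\log^+(2|x|)$. Hence all supports lie inside one interval $K$, and $w$ is bounded.

The proofs in §§4–5 now apply with $B=0$, $m=n=1$ and $f=-W_1$. Apart from the bound for $w$, a lower bound for the mass was used there for two purposes.

First, it ensured that limits of $q$ and $H$ do not vanish identically. Here this holds because $Y=C-W_1'$, where $C$ vanishes at infinity and $W_1'$ has leading coefficient $d$.

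Second, it was used in Lemma 7 to bound $\dot w$, and thereby $\dot Q'$. Here $\dot Q'=0$, so the estimate of $\dot Y$ and the conclusion $N=0$ do not need that bound. Once $N=0$, Lemma 8 applies to every cluster. Lemma 6 then gives $\kappa_j=0$, and hence $\dot w=0$.

Thus $V$ is log-analytic. Theorem 3 is local and applies as it stands, and the proof of Theorem 4 is unchanged. ∎

## §8. Examples

We show that every rational order $\ge2$ occurs, that logarithms are needed, and that (E) cannot be omitted from Theorem 2. Both examples elaborate the birth of a cut [9].

For a real polynomial $h$, let $d\nu_h=\pi^{-1}h(x)\sqrt{1-x^2}\,dx$ on $[-1,1]$. Let $Q_h$ be a primitive of the polynomial part of $h(\zeta)\sqrt{\zeta^2-1}$. With a suitable constant of integration, the sum $u_h$ of $Q_h$ and the logarithmic potential of $\nu_h$ satisfies

$$u_h=0\ \text{ on }[-1,1],\qquad u_h(x)=\int_1^xh(x')\sqrt{x'^2-1}\,dx'\quad(x>1).$$

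All of these objects are linear in $h$. If $\nu_h$ is a probability measure, the minimum of $(\mu,\mu)_0+2\langle Q_h,\mu\rangle$ over probability measures on $[-1,3]$ equals $e(h)-\Delta(h)$. Here $e(h)=(\nu_h,\nu_h)_0+2\langle Q_h,\nu_h\rangle$ is quadratic in $h$, and

$$\Delta(h)=-\min_\mu\{\|\mu-\nu_h\|^2+2\langle u_h,\mu\rangle\}\ge0 .$$

LEMMA 9. *Let $h$ range over a bounded set of polynomials of bounded degree for which $\nu_h$ is a probability measure, and let $\alpha\ge0$.*

(a) *If $u_h\ge-\alpha$ on $[-1,3]$, and $u_h\ge0$ there for $|x-2|\ge\delta$, where $\delta\le1/4$, then $\Delta(h)\le\alpha^2/\log(1/2\delta)$.*

(b) *If $u_h\le-\alpha$ on a subinterval of $[3/2,5/2]$ of length $\delta$, then $\Delta(h)\ge(1-o(1))\,\alpha^2/\log(1/\delta)$ as $\delta\to0$.*

PROOF. Let $b=\mu([2-\delta,2+\delta])$. A logarithmic cut-off between the radii $\delta$ and $1/2$ in (9) gives $\|\mu-\nu_h\|^2\ge b^2\log(1/2\delta)$. Together with $\langle u_h,\mu\rangle\ge-\alpha b$, this proves (a). For (b), take $\mu=(1-b)\nu_h+b\tau$, where $\tau$ is uniform on the subinterval and $b=\alpha/\log(1/\delta)$. ∎

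Put $X=x-2$. For each $k\ge1$ there is a polynomial $h_0$, positive on $[-1,1]$, with the following properties: $\nu_{h_0}$ has mass $1$, and $u_{h_0}$ is positive on $(1,3]$ except for a zero of exact order $2k$ at $2$. Indeed, there is a smooth function with these properties. They consist of finitely many linear equations and of conditions which are open, subject to those equations, in $C^{2k}[-1,3]$. So polynomial approximation applies. Similarly, for each $j\ge0$ there is a polynomial $h^{(j)}$ such that $\nu_{h^{(j)}}$ has mass $0$ and $u_{h^{(j)}}=X^j+O(|X|^{j+1})$.

EXAMPLE 1. Let $r=k/k'\ge2$ be rational, with $k,k'$ positive integers, and put $j=2k-4k'$. Take $K=[-1,3]$, $B=0$, $n=1$, $z=1$ and $f=-Q_h$, where $h=h_0-t\,h^{(j)}$. Thus the field is a polynomial depending affinely on $t$.

For small $t\le0$ we have $u_h\ge0$, because $j$ is even, and so $V=e(h)$. For small $t>0$ put $\delta=t^{1/(2k-j)}$. Then $u_h\ge-{\rm const}\cdot\delta^{2k}$, and $u_h\ge0$ for $|X|\ge{\rm const}\cdot\delta$. Also $-u_h$ is at least a positive multiple of $\delta^{2k}$ on an interval whose length is a fixed multiple of $\delta$. By Lemma 9, $e(h)-V$ lies between two positive multiples of

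$$\delta^{4k}/\log(1/t)=t^r/\log(1/t).$$

Since $e(h)$ is a polynomial in $t$, the transition has order $r$, and $V$ is not subanalytic. Together with Theorem 4, this shows that *the set of orders occurring under* (H. 1), (H. 2) *and* (E) *is exactly $\mathbb Q\cap[2,\infty)$.*

EXAMPLE 2. Let $K_1=[-1,3]$ and $K_2=[4,14]$, and let $\mu=\mu_1+\mu_2$ have unit mass on each. Put

$$\chi=\langle x-9,\mu_2\rangle,\qquad\chi'=\langle(x-9)^2,\mu_2\rangle-1 ,$$

so that $\mu_2$ has variance $v=1+\chi'-\chi^2$. It is classical that, for given variance, the semicircle law has the least logarithmic energy, namely $\frac14-\frac12\log v$. Hence

$$\mathcal E(\mu_2):=(\mu_2,\mu_2)_0+\tfrac12v-\tfrac34\ \ge\ \tfrac12(v-1-\log v)\ \ge\ c\,(\chi'-\chi^2)^2$$

for some $c>0$, and $\mathcal E=0$ for translates of the semicircle law of variance $1$.

Take $h_0$ with $k=2$. For a small fixed $\varepsilon>0$ and parameters $p=(t,\tau)$ near $(0,0)$, put $h=h_0-t\chi h^{(0)}+\varepsilon\chi'h^{(2)}$ and

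$$I(\mu)=\mathcal E(\mu_2)+\tau t^2\chi^2+(\mu_1,\mu_1)_0+2\langle Q_h,\mu_1\rangle-e(h).$$

This is a Gauss integral satisfying (H. 1) and (H. 2), in which $B$ on $K_1\times K_2$ is $\log|x-x'|$ plus a polynomial. Its value $V$ is the minimum over $\mu_2$ of

$$\Psi=\mathcal E(\mu_2)+\tau t^2\chi^2-\Delta(h).$$

Fix an irrational $\beta\in(2,3)$, put $\gamma=1-2/\beta$, and fix $\gamma'\in(\gamma,1/3)$. Let $\tau=\beta/\log(1/t)$ and $t\to+0$. Near $x=2$, the function $u_h$ is the sum of a positive multiple of $X^4$, of $\varepsilon\chi'X^2$ and of $-t\chi$, each multiplied by a factor $1+O(X)$. Elsewhere it is non-negative. Since $(\chi')^-\le\min(1,|\chi'-\chi^2|)$, Lemma 9(a) gives

$$\Delta(h)\le{\rm const}\,\big(t^2\chi^2+\varepsilon^4(\chi'-\chi^2)^2\big).$$

For small $\varepsilon$ it follows that $\Psi\ge-{\rm const}\cdot t^2\chi^2$, and that $\Psi<0$ forces $\chi'-\chi^2=O(t|\chi|)$.

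Suppose that $\chi'-\chi^2=O(t|\chi|)$ and $|\chi|\ge t^{\gamma'}$, so that $\chi'\sim\chi^2$. If $\chi<0$, then $\Delta(h)=0$. If $\chi>0$, both parts of Lemma 9 apply with $\alpha\sim t\chi$ and $\delta=(t/\chi)^{1/2+o(1)}$, and give

$$\Psi=\mathcal E(\mu_2)+t^2\chi^2\Big(\frac\beta{\log(1/t)}-\frac{2+o(1)}{\log(\chi/t)}\Big).$$

Therefore $\Psi<0$ requires $|\chi|\le t^{\gamma-o(1)}$, and $V\ge-t^{2+2\gamma-o(1)}$. The semicircle law with $\chi=t^{\gamma'}$ gives $V\le-t^{2+2\gamma'+o(1)}$. As $\gamma'$ may be taken arbitrarily close to $\gamma$,

$$-V\big(t,\beta/\log(1/t)\big)=t^{\,4-4/\beta+o(1)} .$$

The exponent is irrational. By Proposition 3(b), $V$ is not log-analytic near $p=(0,0)$, although it is definable there by Theorem 1.

## References

[1] P. M. Bleher: Lectures on random matrix models. The Riemann–Hilbert approach, arXiv:0801.1858.

[2] P. Bleher and B. Eynard: Double scaling limit in random matrix models and a nonlinear hierarchy of differential equations, J. Phys. A, **36** (2003), 3085–3105.

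[3] V. S. Buyarov and E. A. Rakhmanov: Families of equilibrium measures in an external field on the real axis, Sb. Math., **190** (1999), 791–802.

[4] R. Cluckers and D. J. Miller: Stability under integration of sums of products of real globally subanalytic functions and their logarithms, Duke Math. J., **156** (2011), 311–348.

[5] F. D. Cunden, P. Facchi and P. Vivo: A shortcut through the Coulomb gas method for spectral linear statistics on random matrices, J. Phys. A, **49** (2016), 135202.

[6] P. Deift, T. Kriecherbauer and K. T-R McLaughlin: New results on the equilibrium measure for logarithmic potentials in the presence of an external field, J. Approx. Theory, **95** (1998), 388–475.

[7] L. van den Dries, A. Macintyre and D. Marker: The elementary theory of restricted analytic fields with exponentiation, Ann. of Math., **140** (1994), 183–205.

[8] L. van den Dries and C. Miller: On the real exponential field with restricted analytic functions, Israel J. Math., **85** (1994), 19–56.

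[9] B. Eynard: Universal distribution of random matrix eigenvalues near the "birth of a cut" transition, J. Stat. Mech. (2006), P07005.

[10] A. Grabsch, S. N. Majumdar and C. Texier: Truncated linear statistics associated with the top eigenvalues of random matrices, J. Stat. Phys., **167** (2017), 234–259.

[11] T. Kaiser and A. Opris: Differentiability properties of log-analytic functions, Rocky Mountain J. Math., **52** (2022); arXiv:2007.03332.

[12] A. B. J. Kuijlaars and K. T-R McLaughlin: Generic behavior of the density of states in random matrix theory and equilibrium problems in the presence of real analytic external fields, Comm. Pure Appl. Math., **53** (2000), 736–785.

[13] J.-M. Lion and J.-P. Rolin: Théorème de préparation pour les fonctions logarithmico-exponentielles, Ann. Inst. Fourier, **47** (1997), 859–884.

[14] A. Martínez-Finkelshtein, R. Orive and E. A. Rakhmanov: Phase transitions and equilibrium measures in random matrix models, Comm. Math. Phys., **333** (2015), 1109–1173.

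[15] M. Ohtsuka: On potentials in locally compact spaces, J. Sci. Hiroshima Univ. Ser. A-I Math., **25** (1961), 135–352.

[16] M. Yamasaki: Semi-infinite programs and conditional Gauss variational problems, Hiroshima Math. J., **1** (1971), 177–226.
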